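\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\en}{\varepsilon_n}

\begin{document}

\title{An efficient update approach for two-phase studies with unknown selection probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a two-phase study, an outcome $Y$ and $p$ cheap covariates $Z$ are recorded for everyone, whereas expensive covariates $X$ are recorded for a subsample. Zhou and Wong (2025) constructed an estimator that is optimal among two-step updates of a weighted complete-case estimator. Their theorem needs selection probabilities that are known and bounded away from zero, and their variance generally exceeds the semiparametric efficiency bound. For parametric outcome models, we construct an update that attains the bound without knowing the selection probabilities. These may depend on the outcome in an arbitrary measurable way and may vanish. If the conditional law of $X$ and the selection probability have H\"older orders $s$ and $t$ in $Z$, the estimator is uniformly efficient whenever $s+t>p/2$, whatever the dimensions of $Y$ and $X$. We show that this condition is exact. When $s+t\le p/2$, no locally uniformly asymptotically normal estimator can improve on the information bound for the Phase I data alone. The conditions are verified for linear and logistic regression.
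\end{abstract}

\section{Introduction}

When a covariate is too costly to measure on an entire cohort, investigators often measure it on a subsample chosen with the help of the outcome and other cheap variables. Two features of such two-phase studies complicate their analysis. Some subjects may have no chance of selection, as when only those with extreme trait values are sequenced. Moreover, the probability that the covariate is actually obtained is often unknown, because specimens run out, assays fail, or the subsample was assembled for another purpose.

One family of methods starts from an inverse-probability weighted estimator and recovers information from the incomplete records. It includes augmented weighting (Robins et al., 1994), targeted estimation (Qiu et al., 2026), and the update approach of Chen and Chen (2000), which corrects an initial estimator by a statistic that converges to zero. Zhou and Wong (2025) identified the best correction based on the Phase I variables. Their main theorem states that its variance is attained if the nuisance parameters are estimated with error $o_p(n^{-1/6})$. They verified this for a kernel method with a parametric outcome model and at most five cheap covariates. The selection probability is assumed known and bounded away from zero throughout.

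A second family is based on the likelihood. Robins et al. (1995) derived the semiparametric efficiency bound, and Breslow et al. (2003) showed that maximum likelihood attains it when the Phase I information is discrete. For continuous cheap covariates, Zeng and Lin (2014) and Tao et al. (2017) gave efficient kernel and sieve estimators. These do not use the selection probabilities, but their theory rests on differentiability assumptions that grow with the dimension, and it does not say how much smoothness is necessary. Che et al. (2022) improved on conditional likelihood under zero selection probabilities, using a correct model for the outcome given the cheap covariates.

Exact smoothness requirements are known for the mean of a response missing at random. There, efficient estimation is possible when the H\"older orders of the regression function and the response probability add up to more than half the dimension of the always observed variables, and root-$n$ estimation is impossible below this level (Robins et al., 2008, 2009; Liu et al., 2017; see also Liu et al., 2026). In a two-phase study the outcome is one of the always observed variables. A direct application of that theory would therefore need a positive selection probability that is smooth in the outcome, and would count the outcome in the dimension. It would also deliver only the variance of the augmented weighted estimator.

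In this paper, we show that a parametric outcome model removes all of these restrictions. We form artificial records that combine the outcome and selection status of one subject with the expensive covariate of a neighboring subject. The difference between an average over real records and an average over artificial ones is used as the update term. The resulting estimator attains the efficiency bound under a smoothness condition that involves the cheap covariates only. We also prove a converse for every outcome model considered: when the condition fails, the information available for locally uniform inference is at most that of Phase I.

\section{Methods}
\subsection{Preliminaries}

We observe $n$ independent copies of $O=(Y,Z,R,RX)$, where $R$ indicates selection into Phase II. The variables $Y$ and $X$ take values in standard Borel spaces, and $Z\in[0,1]^p$ has density $f_Z$. Write $W=(X,Z)$, and assume that $P(R=1\mid Y,W)=\pi(Y,Z)$. Given $W=w$, the outcome has a positive density $f(y\mid w;\theta_0)$ with respect to a $\sigma$-finite measure $\mu$, where $\theta_0$ is interior to a compact convex set $\Theta\subset\mathbb{R}^d$. Let $S(y,w;\theta)=\partial_\theta\log f(y\mid w;\theta)$, and let $F(\cdot\mid z)$ be the conditional law of $X$. The law $P$ is determined by $(\theta_0,\pi,F,f_Z)$, all four of which are unknown. An omitted argument $\theta$ is understood to be $\theta_0$.

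We first recall the efficient score (Robins et al., 1995). For an $\mathbb{R}^d$-valued function $a$ of the covariates, let
\[
b_a(y,z)=\E(S-a\mid Y=y,Z=z),\qquad u_a=S-a-b_a,
\]
so that $\E(S-a\mid O)=Ru_a+b_a$. When $P(R=1\mid W)$ is bounded away from zero, there is a unique $a^*$ with $\E(Ru_{a^*}+b_{a^*}\mid W)=0$; see Lemma 1 in the Appendix. Put $u^*=u_{a^*}$ and $b^*=b_{a^*}$. The efficient score and information are
\[
\ell^*=Ru^*+b^*,\qquad \I=\E(\ell^*\ell^{*\T}),
\]
whether or not $\pi$ is known.

Let $\psi$ be the influence function of a regular complete-data estimator, so that $\E(\psi\mid W)=0$ and $\E(\psi S^\T)=\Id$. Let $\phi^*=\E(\psi\mid Y,Z)$. Theorem 2 of Zhou and Wong (2025) gives an estimator with asymptotic variance $\Sigma(\phi^*)=\mathrm{Var}(\psi^*)$, where $\psi^*=R(\psi-\phi^*)/\pi+\phi^*$. Since $\E(\psi^*\ell^{*\T})=\E\{\psi(S-a^*)^\T\}=\Id$, we have the familiar comparison
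\begin{equation}
\Sigma(\phi^*)-\I^{-1}=\mathrm{Var}(\psi^*-\I^{-1}\ell^*)\succeq0.\label{compare}
\end{equation}
Our goal is to attain $\I^{-1}$ without using $\pi$.

\subsection{Efficient Update}

The construction rests on an elementary identity. For any $\mu$-integrable function $g$,
\begin{equation}
\E\bigg\{\frac{R\,g(Y)}{f(Y\mid W)}\,\bigg|\,W\bigg\}=\int\pi(y,Z)g(y)\dd\mu(y).\label{key}
\end{equation}
The right-hand side does not involve $X$. Fix a probability density $c(y)$ and let
\[
A(\theta)=\frac{R\,c(Y)}{f(Y\mid W;\theta)},\qquad \kappa(z)=\int\pi(y,z)c(y)\dd\mu(y).
\]
Then $\E(A\mid W)=\kappa(Z)$, so complete cases weighted by $A$ have the correct conditional law of $X$ given $Z$. Identity \eqref{key} also lets us estimate integrals against $\pi$ without smoothing over $y$.

Given a statistic $D=Ru(Y,W)+b(Y,Z)$ and a covariate value $w=(x,z)$, define
\begin{equation}
G(O;w,\theta)=R\,u(Y,w)\frac{f(Y\mid w;\theta)}{f(Y\mid W;\theta)}+\int b(y,z)f(y\mid w;\theta)\dd\mu(y).\label{G}
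\end{equation}
For two subjects $i\ne j$, the product $G(O_i;W_j,\theta)A_j(\theta)$ is observable. If $Z_i=Z_j=z$, its conditional mean at $\theta_0$ is exactly $\kappa(z)\E(D\mid Z=z)$, for every $\pi$ and $F$.

Since exact ties do not occur, we divide $[0,1]^p$ into $k$ cells $Q$, which are cubes of side $h$ with centers $z_Q$. For $z\in Q$, let $e(z)$ be the vector of monomials in $(z-z_Q)/h$ of degree at most $p/2$. For a set of $N$ subjects with empirical measure $\PP_N$, let
\begin{equation}
U(\theta)=\frac{k}{N(N-1)}\sum_Q\ \sum_{i\ne j:\,Z_i,Z_j\in Q}\{e(Z_i)^\T\Omega_Qe(Z_j)\}\,G(O_i;W_j,\theta)A_j(\theta),\label{U}
\end{equation}
where $\Omega_Q$ estimates the inverse of $M_Q(\theta)=k\E\{1(Z\in Q)A(\theta)e(Z)e(Z)^\T\}$. The update of $\theta$ is
\begin{equation}
\theta^+=\theta+\widehat\I^{-1}\{\PP_ND-U(\theta)\},\label{update}
\end{equation}
where $D$ is chosen to estimate $\ell^*$ and $\widehat\I$ estimates $\I$. Section 2.4 specifies these choices and defines the final estimator $\overline\theta$. We use the following conditions.

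\begin{condition}
There are a constant $C_0$ and a function $L(y)\ge1$ such that, for all $y,w,w'$ and $\theta\in\Theta$,
\[
c(y)\le C_0f(y\mid w;\theta),\qquad f(y\mid w;\theta)\le L(y)f(y\mid w';\theta),
\]
and the partial derivatives of $\log f$ in $(z,\theta)$ of orders $1,\ldots,p+2$ are bounded by $L(y)$. For every $r$, $\sup_{w,\theta}\int L(y)^rf(y\mid w;\theta)\dd\mu(y)<\infty$.
\end{condition}

For $s>0$, let $\Vert\cdot\Vert_{C^s}$ be the H\"older norm on $[0,1]^p$. It bounds the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-H\"older constants of those of order $\lceil s\rceil-1$. Fix positive constants $s,t,\delta,B$, and let $\mathcal{P}(s,t)$ be the class of laws satisfying the next condition.

\begin{condition}
(a) $\delta\le f_Z\le1/\delta$, $\kappa\ge\delta$, and $\I\succeq\delta\,\Id$.
(b) $\Vert\int a(x)\dd F(x\mid\cdot)\Vert_{C^s}\le B$ for every measurable $a$ with $|a|\le1$.
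(c) $\Vert\pi(y,\cdot)\Vert_{C^t}\le B$ for every $y$.
\end{condition}

\begin{condition}
For the class $\mathcal{P}$ under consideration, there are an initial estimator $\widetilde\theta\in\Theta$ and a number $\gamma>0$ such that $\sup_{P\in\mathcal{P}}P(|\widetilde\theta-\theta_0|>n^{-\gamma})\to0$.
\end{condition}

\begin{remark}
Condition 2(a) bounds only an average of $\pi$ over $y$ from below, and it asks for no smoothness of $f_Z$. Condition 2(b) holds if $F$ has a density with respect to a finite measure that is H\"older in $z$, uniformly in $x$. It involves more test functions than Condition 4C of Zhou and Wong (2025), but its order can be arbitrarily small. Condition 3 allows any polynomial rate, whereas their initial estimator is asymptotically linear. We construct such an estimator in Proposition 1.
\end{remark}

\begin{theorem}
Suppose that Condition 1 holds, $s+t>p/2$, and $\mathcal{P}\subset\mathcal{P}(s,t)$ satisfies Condition 3. Then, for every $\epsilon>0$,
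\[
\sup_{P\in\mathcal{P}}P\bigg\{\Big|n^{1/2}(\overline\theta-\theta_0)-n^{-1/2}\sum_{i=1}^n\I^{-1}\ell^*(O_i)\Big|+|\widehat\I-\I|>\epsilon\bigg\}\to0.
\]
In particular, $n^{1/2}\widehat\I^{1/2}(\overline\theta-\theta_0)\to_d\mathrm{N}(0,\Id)$ uniformly over $\mathcal{P}$. The update uses none of $\pi,s,t,\delta,B,\gamma$.

If $\pi$ is known, a modified update satisfies the same conclusion for every $s>0$, without Condition 2(c).
\end{theorem}

All proofs are in the Appendix.

\begin{remark}
If selection depends only on the outcome, Theorem 1 applies for every $p$ and every $s>0$. In general, orders slightly above $p/4$ for both $F$ and $\pi$ suffice. By \eqref{compare}, the limiting variance never exceeds $\Sigma(\phi^*)$, and the gain can be arbitrarily large. For example, take the linear model with $X$ not determined by $Z$, and let $\pi=1$ for $|y|>1$ and $\pi=\iota$ otherwise. As $\iota\to0$, $\Sigma(\phi^*)\succeq\E\{\mathrm{Var}(\psi\mid Y,Z)/\pi\}$ is unbounded, while $\I^{-1}$ stays bounded by Proposition 1. The statement for known $\pi$ is the easy case, since exactly unbiased estimating functions are then available. We include it to cover known designs that are discontinuous in $z$.
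\end{remark}

\begin{remark}
Several ingredients are borrowed. Bias correction by a U-statistic with a projection kernel is due to Robins et al. (2008). Inverting the Gram matrix through a series in empirical Gram matrices is due to Liu et al. (2017). Successive approximation of the efficient score appears in Robins et al. (1994) and Chen (2009), and sample splitting for one-step estimators in Schick (1986). Identity \eqref{key} is related to the reweighting of Chatterjee et al. (2003), the odds-ratio representation of Chen (2004), and the pairwise likelihood of Liang and Qin (2000). The step specific to this paper is \eqref{G}, which confines all smoothing to $Z$ and never divides by $\pi$.
\end{remark}

\subsection{Necessity of the Smoothness Condition}

Define the efficient information $\I_1$ of the Phase I data by
\[
v^\T\I_1v=\inf_{a\in L_2(W)}\E\big[\{\E(v^\T S-a(W)\mid Y,Z)\}^2\big],\qquad v\in\mathbb{R}^d.
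\]
Because $\I=\E(\pi u^*u^{*\T})+\E(b^*b^{*\T})$, we have $\I-\I_1\succeq\E(\pi u^*u^{*\T})$. Thus $\I_1\ne\I$ unless the efficient score ignores Phase II.

Call a law $P_0$, with components $(\theta_0,\pi_0,F_0,f_Z)$, \emph{interior} if it satisfies Condition 2 with $(2\delta,B/2)$ in place of $(\delta,B)$ and $\pi_0$ is bounded away from 0 and 1. A sequence of laws $(\theta_n,\pi_n,F_n,f_Z)$ \emph{approaches} $P_0$ if $\theta_n-\theta_0=O(n^{-1/2})$, and $\pi_n\to\pi_0$ and $\mathrm{d}F_n/\mathrm{d}F_0\to1$ uniformly. An estimator $\widehat\theta$ \emph{attains the variance $V$ at $P_0$} if $n^{1/2}(\widehat\theta-\theta_n)\to_d\mathrm{N}(0,V)$ along every sequence in $\mathcal{P}(s,t)$ that approaches $P_0$.

\begin{theorem}
Suppose that Condition 1 holds and $P_0$ is interior.
\begin{enumerate}
\item[(i)] If $s+t>p/2$ and Condition 3 holds along the sequences above, then $\overline\theta$ attains $\I^{-1}$ at $P_0$.
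\item[(ii)] If $s+t\le p/2$ and some estimator attains $V$ at $P_0$, then $\I_1$ is nonsingular and $V\succeq\I_1^{-1}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition $s+t>p/2$ therefore cannot be relaxed, even to equality. Often $\I_1=0$, and then no finite variance is attainable when $s+t\le p/2$, including $\Sigma(\phi^*)$. Part (ii) concerns locally uniform limits and does not exclude good behavior at a single law. Its proof uses correlated random perturbations, as in Robins et al. (2009), and a decomposition into clusters of nearby observations, as in Shen et al. (2020). The additional point is that products of perturbations of $\pi$ and $F$ imitate every local change in the law of the Phase II data given Phase I.
\end{remark}

\subsection{Algorithm and Examples}

Set
\[
h^{-1}=\big\lceil\{n\exp(-\sqrt{\log n})\}^{1/p}\big\rceil,\quad k=h^{-p},\quad m=\lfloor n/(\log n)^6\rfloor,\quad J=\lceil(\log n)^3\rceil.
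\]
A \emph{block} is a set of $m$ subjects that have not been used before. All cells share the same blocks. Empty averages, ratios $0/0$, and inverses of singular matrices are set to zero.

\begin{enumerate}
\item Compute $\widetilde\theta$ from a block.

\item In each cell $Q$, and for a function $a(x)$, use a block to compute
\begin{equation}
\widehat b_a(y)=\frac{\sum_{j:Z_j\in Q}A_j(\widetilde\theta)f(y\mid X_j,z_Q;\widetilde\theta)\{S(y,X_j,z_Q;\widetilde\theta)-a(X_j)\}}{\sum_{j:Z_j\in Q}A_j(\widetilde\theta)f(y\mid X_j,z_Q;\widetilde\theta)}\label{bhat}
\end{equation}
and $\widehat u_a(y,x)=S(y,x,z_Q;\widetilde\theta)-a(x)-\widehat b_a(y)$. Let $\widehat{\mathcal N}a(x)$ be the average of $G\{O_i;(x,z_Q),\widetilde\theta\}$, formed with $(\widehat u_a,\widehat b_a)$, over the subjects of another block who have $Z_i\in Q$. Start from $a_0=0$. For $l=1,\ldots,J$, using new blocks each time, let $a_l$ be $a_{l-1}+\widehat{\mathcal N}a_{l-1}$ with each coordinate truncated to $[-\log n,\log n]$.

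\item Using a new block, set $(u,b)=(\widehat u_{a_J},\widehat b_{a_J})$ on each cell, and let $D=Ru+b$. Let $\widehat\I$ be the average of $DD^\T$ over another block.

\item To update a value $\theta$, compute empirical versions $\widehat M_{Q,1},\ldots,\widehat M_{Q,J}$ of $M_Q(\theta)$ from $J$ blocks. Put $\Omega_{Q,0}=0$ and
\[
\Omega_{Q,l}=\Omega_{Q,l-1}+(\Id-\widehat M_{Q,l}\Omega_{Q,l-1})/\log n.
\]
Evaluate \eqref{update} with $\Omega_Q=\Omega_{Q,J}$ on $N$ unused subjects.

\item Starting from $\widetilde\theta$, apply Step 4 a total of $\lceil\log n\rceil$ times with $N=m$, projecting onto $\Theta$ after each. Apply it once more with all remaining subjects to obtain $\overline\theta$.
\end{enumerate}

There are $O\{(\log n)^4\}$ blocks, so the last update has $N/n\to1$.

We give two examples. Let $X$ be a bounded vector, and let the regressors $\widetilde W$ be a subvector of $(1,X,Z)$. In the linear model, $Y$ given $W$ is normal with mean $\widetilde W^\T\theta_1/\theta_2$ and variance $1/\theta_2$. Here $\Theta\subset\{\theta_2>0\}$, and $c$ is uniform on a bounded interval. Results for the usual parametrization follow by the delta method. In the logistic model, $P(Y=1\mid W)=\{1+\exp(-\widetilde W^\T\theta)\}^{-1}$, and $c$ is uniform on $\{0,1\}$.

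\begin{proposition}
Both models satisfy Condition 1. Let $\mathcal{P}$ consist of the laws that satisfy Condition 2 with the bound on $\I$ replaced by $\E(\widetilde W\widetilde W^\T)\succeq\delta\,\Id$. In the logistic model only, assume also that $\pi\ge\delta$. Then the eigenvalues of $\I$ are bounded away from zero on $\mathcal{P}$, and Condition 3 holds. Moreover, $\I_1=0$ whenever the linear predictor has an atomless conditional law given $Z$.
\end{proposition}

In the linear model, for instance, the selected subjects may be exactly those whose outcome falls in an unknown measurable set, provided that this set has positive measure within the support of $c$.

\section{Discussion}

For parametric outcome models, the conclusion of Zhou and Wong (2025) can be strengthened from optimality within a class of updates to uniform semiparametric efficiency. The selection probabilities need not be known or positive. The price of not knowing them is exactly the condition $s+t>p/2$.

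The results have limitations. Identity \eqref{key} uses the whole outcome density, so that density must be correctly specified. We do not cover an infinite-dimensional nuisance parameter in the outcome model, which the high-level conditions of Zhou and Wong (2025) allow. In particular, the Cox model with unknown censoring needs a further argument. The cell and block sizes were chosen to make the proof simple and independent of $s$ and $t$. They are not recommendations for realistic sample sizes, and we have not studied numerical performance. Finally, Theorem 2 does not determine the best rate of convergence below the threshold.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We take $n$ large and write $|\cdot|$ for the Euclidean or Frobenius norm. A deterministic sequence is \emph{negligible} if it is $O\{(\log n)^{-r}\}$ for every $r$. Examples are $h$, $k/m$, $m^{-\gamma}$ and, when $s+t>p/2$, $n^{1/2}h^{s+t}$. Negligibility is preserved by sums, positive powers, and multiplication by powers of $\log n$. In proving Theorem 1, $C$ and $\en$ denote a constant and a negligible sequence that do not depend on $P$ and may change from line to line. We may assume there that $s,t\le p/2$, because truncating both at $p/2$ preserves $s+t>p/2$.

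By Condition 1, $A(\theta)\le C_0$. The derivatives used below of $A(\theta)$ and of the ratios $f(y\mid w;\theta)/f(y\mid w';\theta)$ are bounded by $CL^C$. Taylor expansions in $\theta$ can be integrated by using the integral form of the remainder and Fubini's theorem. Also,
\[
q(w;\theta)\equiv\int\pi(y,z)f(y\mid w;\theta)\dd\mu(y)\ge\delta_1\equiv\delta/C_0.
\]
For fixed $z$, let $\Vert\cdot\Vert_z$ be the norm of $L_2\{F(\cdot\mid z)\}$, and let $\mathcal N_za(x)=\int(\pi u_a+b_a)f(y\mid x,z)\dd\mu(y)$.

\begin{lemma}
The equation $\mathcal N_za=0$ has a unique solution $a^*=a^*(\cdot,z)$, and
\begin{equation}
\Vert a+\mathcal N_za-a^*\Vert_z\le(1-\delta_1)\Vert a-a^*\Vert_z.\label{contract}
\end{equation}
Moreover, $|a^*|\le C$, $|u^*|+|b^*|\le CL$, and
\begin{equation}
\E(u^*\mid Y,Z)=0,\quad \E(\ell^*\mid W)=0,\quad \E(b^*\mid Z)=0,\quad \E(\ell^*S^\T)=\I.\label{orth}
\end{equation}
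The matrix $\I$ is continuous along sequences that approach an interior law.
\end{lemma}

\begin{proof}
We have $\mathcal N_za=\mathcal N_z0-T_za$, where $T_za(x)=\E[\E\{a(X)\mid O\}\mid X=x,Z=z]$. This operator is self-adjoint, and its quadratic form is $\E[|\E\{a(X)\mid O\}|^2\mid Z=z]$. The form lies between $\E(R|a|^2\mid Z=z)\ge\delta_1\Vert a\Vert_z^2$ and $\Vert a\Vert_z^2$. This gives existence, uniqueness, \eqref{contract}, and $\Vert a^*\Vert_z\le C$. The Neumann series for $T_z^{-1}$ provides a jointly measurable version.

The law of $X$ given $(y,z)$ has density at most $L(y)$ with respect to $F(\cdot\mid z)$, so $|b^*|\le CL$. The equation for $a^*$ reads $qa^*=\int\{\pi S+(1-\pi)b^*\}f\dd\mu$, which bounds $a^*$ and hence $u^*$. The first two identities in \eqref{orth} hold by construction and imply the third. For the fourth, $\E(\ell^*S^\T)=\E\{\ell^*(S-a^*)^\T\}=\I$.

By \eqref{orth}, $v^\T\I v$ is the minimum of $\E[\{\E(v^\T S-a\mid O)\}^2]$ over functions $a(W)$ bounded by $C|v|$. Consider a sequence approaching an interior $P_0$. On $\{L(Y)\le r\}$, the score converges uniformly, and the density of $(Y,W,R)$ relative to $P_0$ tends to 1 uniformly. The complement contributes $O(1/r)$. The criterion thus converges uniformly in $a$, and its minimum converges.
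\end{proof}

\begin{lemma}
The functions in Step 3 satisfy $|u|+|b|\le CL\log n$. Conditionally on any value of $\widetilde\theta$ with $|\widetilde\theta-\theta_0|\le m^{-\gamma}$, the expectations of $P(|u-u^*|^2+|b-b^*|^2)$ and $|\widehat\I-\I|$ are at most $\en$.
\end{lemma}

\begin{proof}
Fix $z\in Q$ and a function $a$ with coordinates bounded by $\log n$. Since \eqref{bhat} is a weighted average, $|\widehat b_a|+|\widehat u_a|\le CL\log n$.

Fix a point $w_0$, and multiply the numerator and denominator of \eqref{bhat} by $k/\{mf(y\mid w_0;\widetilde\theta)\}$. Call the results $\widehat g_1$ and $\widehat g_0$. Their variances are at most $CL(y)^C(\log n)^2k/m$. To evaluate their means, replace $\widetilde\theta$ by $\theta_0$ and $z_Q$ by $z$, apply $\E(A\mid W)=\kappa(Z)$, and use Condition 2(b) to replace $F(\cdot\mid Z)$ by $F(\cdot\mid z)$. Up to errors $\en L(y)^C$, the means are $g_0b_a(y,z)$ and $g_0$, where
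\[
g_0=k\E\{1(Z\in Q)\kappa(Z)\}\int\frac{f(y\mid x,z)}{f(y\mid w_0)}\dd F(x\mid z)\ge\frac{\delta^2}{L(y)}.
\]
The identity $g_0(\widehat b_a-b_a)=(\widehat g_1-g_0b_a)-\widehat b_a(\widehat g_0-g_0)$ holds even if $\widehat g_0=0$. Therefore, for all $x$ and $y$,
\begin{equation}
\E|\widehat b_a(y)-b_a(y,z)|^2+\E|\widehat u_a(y,x)-u_a(y,x,z)|^2\le\en L(y)^C.\label{berr}
\end{equation}

Next, hold $(\widehat u_a,\widehat b_a)$ fixed. The number of terms in $\widehat{\mathcal N}a(x)$ is binomial with mean at least $\delta m/k$. Hence its mean squared deviation from $\E[G\{O;(x,z_Q),\widetilde\theta\}\mid Z\in Q]$ is at most $C(\log n)^2k/m$. By \eqref{key} and Conditions 1 and 2(c), this conditional mean is within $\en$ of $\int\{\pi(y,z)\widehat u_a+\widehat b_a\}f(y\mid x,z)\dd\mu$. Together with \eqref{berr}, this shows that
\[
\E|\widehat{\mathcal N}a(x)-\mathcal N_za(x)|^2\le\en
\]
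uniformly in $a$, $x$ and $z$.

Let $d_l=(\E\Vert a_l-a^*\Vert_z^2)^{1/2}$. Each iteration uses new blocks, and truncation cannot increase the distance to the bounded function $a^*$. So \eqref{contract} gives $d_l\le(1-\delta_1)d_{l-1}+\en$, with the same $\en$ for all $l$. It follows that $d_J$ is negligible. Jensen's inequality and \eqref{berr} now give the claim for $(u,b)$. The claim for $\widehat\I$ follows from the Cauchy--Schwarz inequality and $P|D|^4\le C(\log n)^4$.
\end{proof}

\begin{lemma}
Let $s+t>p/2$ and let $\rho_n$ be negligible. Fix functions $u,b$ that are constant in $z$ on each cell, with $|u|+|b|\le CL\log n$ and $P(|u-u^*|^2+|b-b^*|^2)\le\rho_n$. Uniformly over such functions, over $\theta\in\Theta$ with $|\theta-\theta_0|\le\rho_n$, and over $N\ge m$,
\[
\E\big|\PP_ND-U(\theta)-\PP_N\ell^*+\I(\theta-\theta_0)\big|^2\le\en(|\theta-\theta_0|^2+n^{-1}).
\]
\end{lemma}

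\begin{proof}
By the Cauchy--Schwarz inequality, $P\{L^r(|u-u^*|^2+|b-b^*|^2)\}\le\en$ for each fixed $r$. Let $H_\theta=G(O_1;W_2,\theta)A_2(\theta)$. This function and its first two derivatives in $\theta$ are bounded by $CL(Y_1)^CL(Y_2)^C\log n$. Write $\E_*g=k\E\{g\,1(Z_1,Z_2\text{ share a cell})\}$, and note that $\E_*1\le C$.

\emph{Conditional means.} With $f(y\mid z)$ denoting the density of $Y$ given $Z$, define
\begin{align*}
\beta_y(z)&=\int u(y,x,z)f(y\mid x,z)\dd F(x\mid z)=f(y\mid z)\E(u-u^*\mid Y=y,Z=z),\\
\beta_\circ(z)&=\E(b\mid Z=z)=\E(b-b^*\mid Z=z).
\end{align*}
By \eqref{key} and \eqref{orth},
\begin{align*}
\E(H_{\theta_0}\mid O_1,Z_2)&=\kappa(Z_2)\{R_1\beta_{Y_1}(Z_2)/f(Y_1\mid W_1)+\beta_\circ(Z_2)\},\\
\E(H_{\theta_0}\mid Z_1,O_2)&=A_2\Big[\int\{\pi(y,Z_1)-\pi(y,Z_2)\}u(y,W_2)f(y\mid W_2)\dd\mu+\E(D-\ell^*\mid W=W_2)\Big].
\end{align*}
For any $w$, $\int|\beta_y(z)|^2/f(y\mid w)\dd\mu\le\E(L|u-u^*|^2\mid Z=z)$. Also, $\pi(y,\cdot)$ varies by $O(h^{\min(t,1)})$ within a cell. Using the derivative bound to pass from $\theta_0$ to $\theta$, we obtain
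\begin{equation}
\E_*|\E(H_\theta\mid O_1,Z_2)|^2+\E_*|\E(H_\theta\mid Z_1,O_2)|^2\le\en.\label{small}
\end{equation}

\emph{Bias at $\theta_0$.} Since $\kappa f_Z$ is bounded above and below, the eigenvalues of $M_Q(\theta_0)$ lie in $[1/C,C]$. The first two derivatives of $M_Q$ are bounded, so the same holds at $\theta$. Let $K_\theta(z,z')=ke(z)^\T M_Q(\theta)^{-1}e(z')$ for $z,z'\in Q$, and let it be zero for points in different cells. Put $\overline U(\theta)=\E\{K_\theta(Z_1,Z_2)H_\theta\}$.

The function $K_{\theta_0}$ is the kernel of the orthogonal projection $\Pi$ in $L_2(\kappa f_Z)$ onto the piecewise polynomials of degree at most $p/2$. In the inner product of that space,
\[
PD=\int\langle\pi(y,\cdot)/\kappa,\beta_y\rangle\dd\mu+\langle1/\kappa,\beta_\circ\rangle.
\]
The same formula with $\Pi\beta_y$ and $\Pi\beta_\circ$ gives $\overline U(\theta_0)$. With $\Pi^\perp=\Id-\Pi$, it follows that
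\begin{equation}
PD-\overline U(\theta_0)=\int\langle\Pi^\perp\{\pi(y,\cdot)/\kappa\},\Pi^\perp\beta_y\rangle\dd\mu+\langle\Pi^\perp(1/\kappa),\Pi^\perp\beta_\circ\rangle.\label{bias}
\end{equation}
The functions $\pi(y,\cdot)/\kappa$ and $1/\kappa$ have bounded $C^t$ norms. The first factor of each inner product therefore has norm $O(h^t)$.

For the second factor, recall that $u$ does not depend on $z$ within $Q$. Expand $u(y,x)f(y\mid x,z)$ about $z_Q$ to degree $\lceil s\rceil-1$. The coefficients are functions of $x$ bounded by $C_y=CL(y)^Cf(y\mid w_0)\log n$, and the remainder is $O(C_yh^s)$. By Condition 2(b), the integral of each coefficient against $F(\cdot\mid z)$ has an expansion of the same degree, with coefficients $O(C_y)$ and remainder $O(C_yh^s)$. Multiply out and discard terms of degree at least $\lceil s\rceil$. This shows that $\Vert\Pi^\perp\beta_y\Vert\le CC_yh^s$. The same argument with $b$ in place of $u$, integrated over $y$, applies to $\beta_\circ$. Since $\int C_y\dd\mu\le C\log n$, \eqref{bias} is $O(h^{s+t}\log n)$, which is at most $\en n^{-1/2}$.

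\emph{Dependence on $\theta$.} The kernel $K_\theta$ and its first two derivatives are $O(k)$, so the second derivative of $\overline U$ is $O(\log n)$. The first derivative at $\theta_0$ has three terms. The terms from differentiating $K_\theta$ and $A_2$ are $O(\en)$ by \eqref{small}, because $\partial_\theta A_2=-A_2S(Y_2,W_2)$. For the remaining term, \eqref{key} shows that the conditional mean of $A_2\partial_\theta G$ given $W_1$ and $Z_2=z$ is $\kappa(z)$ times
\[
\E(DS^\T\mid Z=z)+\iint\{\pi(y,Z_1)-\pi(y,z)\}uS^\T f\dd\mu\dd F(x\mid z)-\int\pi(y,Z_1)\beta_y(z)S(y,W_1)^\T\dd\mu.
\]
The second expression is $O(\en)$ within a cell, and the third is bounded by $C\E(L|u-u^*|\mid Z=z)$. Both contribute $O(\en)$. The first contributes $\langle\Pi(1/\kappa),\E(DS^\T\mid Z=\cdot)\rangle$, which equals $\E(DS^\T)+O(\en)=\I+O(\en)$. We conclude that
\begin{equation}
|PD-\overline U(\theta)+\I(\theta-\theta_0)|\le\en(|\theta-\theta_0|+n^{-1/2}).\label{mean}
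\end{equation}

\emph{Error from inverting the Gram matrices.} Write $M_Q=M_Q(\theta)$, $\Xi_Q=\Id-M_Q/\log n$ and $\Delta_{Q,j}=\widehat M_{Q,j}-M_Q$. Solving the recursion in Step 4 gives
\begin{equation}
\Omega_{Q,l}=(\Id-\Xi_Q^l)M_Q^{-1}-\frac1{\log n}\sum_{j=1}^l\Xi_Q^{l-j}\Delta_{Q,j}\Omega_{Q,j-1}.\label{omega}
\end{equation}
The summands are martingale differences, and $\E|\Delta_{Q,j}|^2\le Ck/m$. As $Jk/m\to0$, induction gives $\E|\Omega_{Q,l}|^2\le C$ for all $l\le J$.

Consider one coordinate of $H_\theta$, and let $\Gamma_Q=k^2\E\{1(Z_1,Z_2\in Q)e(Z_2)e(Z_1)^\T H_\theta\}$. By \eqref{small}, $k^{-1}\sum_Q|\Gamma_Q|^2\le\en$. Also,
\[
\E\{U(\theta)\mid(\Omega_Q)_Q\}-\overline U(\theta)=k^{-1}\sum_Q\mathrm{tr}\{(\Omega_{Q,J}-M_Q^{-1})\Gamma_Q\}.
\]
Substitute \eqref{omega}. The term containing $\Xi_Q^J$ is $O[\exp\{-(\log n)^2/C\}]$. Given the earlier blocks, and apart from the factor $-1/\log n$, the $j$th martingale term is a centered block average of
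\[
A(\theta)\sum_Q1(Z\in Q)\,e(Z)^\T\Omega_{Q,j-1}\Gamma_Q\Xi_Q^{J-j}e(Z).
\]
The second moment of this average is at most $C(mk)^{-1}\sum_Q|\Gamma_Q|^2$. Summing over $j$ bounds the mean square of the whole difference by $\en/n$.

\emph{Sampling error.} Given the $\Omega_Q$, $U(\theta)$ is a U-statistic with kernel $g=\widehat K(Z_1,Z_2)H_\theta$. Here $|\widehat K|\le Ck|\Omega_Q|$ on $Q\times Q$, and $\widehat K$ vanishes across cells. Hoeffding's decomposition bounds its conditional variance by
\[
CN^{-1}\{\E|\E(g\mid O_1)|^2+\E|\E(g\mid O_2)|^2\}+CN^{-2}\E|g|^2.
\]
Apply the Cauchy--Schwarz inequality within each cell, and average over the $\Omega_Q$. The expression in braces is then at most a constant times the left-hand side of \eqref{small}, and $\E|g|^2\le Ck(\log n)^2$. The mean variance is thus at most $\en/m+Ck(\log n)^2/m^2$, which is again of the form $\en/n$. Finally, $\PP_N(D-\ell^*)$ has mean $PD$ and variance at most $\en/n$. Combining these bounds with \eqref{mean} proves the lemma.
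\end{proof}

\begin{proof}[Proof of Theorem 1]
By Condition 3, Lemma 2 and Markov's inequality, there is a negligible $\rho_n\ge n^{-1/4}$ that bounds each of
\[
|\widetilde\theta-\theta_0|,\qquad P(|u-u^*|^2+|b-b^*|^2),\qquad|\widehat\I-\I|
\]
with probability tending to one uniformly over $\mathcal P$. Condition on Steps 1--3 and on this event. Whenever $|\theta-\theta_0|\le\rho_n$, Lemma 3 gives
\begin{equation}
\E|\theta^+-\theta_0-\I^{-1}\PP_N\ell^*|^2\le\en(|\theta-\theta_0|^2+n^{-1}).\label{step}
\end{equation}
For $N=m$, Chebyshev's inequality shows that
\[
|\theta^+-\theta_0|\le|\theta-\theta_0|/3+2m^{-1/2}\log n
\]
except with conditional probability $O\{(\log n)^{-2}\}$. Projection onto $\Theta$ does not increase the error. Hence, except with probability $O(1/\log n)$, all $\lceil\log n\rceil$ iterates stay within $\rho_n$ of $\theta_0$, and the last has error $O(m^{-1/2}\log n)$.

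Applying \eqref{step} to the final update gives $\overline\theta-\theta_0=\I^{-1}\PP_N\ell^*+o_p(n^{-1/2})$ uniformly. The difference $\PP_N\ell^*-\PP_n\ell^*$ has covariance $(N^{-1}-n^{-1})\I=o(n^{-1})$. This proves the expansion. Uniform normality follows from Lyapunov's theorem, since $\E|\ell^*|^3\le C$ and $\I\succeq\delta\,\Id$.

Now let $\pi$ be known. Run Steps 2 and 3 separately for each $z$, with $z$ in place of $z_Q$ and with $\widehat{\mathcal N}a(x)=\int\{\pi(y,z)\widehat u_a+\widehat b_a\}f(y\mid x,z;\widetilde\theta)\dd\mu$. The proof of Lemma 2 then makes no use of Condition 2(c). Replace $U(\theta)$ by $\PP_N\{Rg_\theta(W)/q(W;\theta)\}$, where $g_\theta(w)=\int(\pi u+b)f(y\mid w;\theta)\dd\mu$. The summand has mean exactly $PD$ at $\theta_0$, and its first two derivatives are $O(\log n)$. Since $g_{\theta_0}=\E(D-\ell^*\mid W)$ has negligible $L_2$ norm, the summand has negligible second moment for $|\theta-\theta_0|\le\rho_n$. For the same reason, its mean derivative at $\theta_0$ is $\E(DS^\T)+O(\en)=\I+O(\en)$. The conclusion of Lemma 3 follows, and the rest of the proof is unchanged.
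\end{proof}

\begin{proof}[Proof of Theorem 2]
Part (i) follows from Theorem 1 and the continuity in Lemma 1. For part (ii), fix $v\in\mathbb{R}^d$ and put $S_v=\E(v^\T S\mid O)$. Expectations and norms refer to $P_0$ unless indicated.

\emph{Directions that can be imitated.} Let $\mathcal G$ be the span of products of a polynomial in $z$ and a bounded function of $y$. Let $\mathcal G'$ be the span of products of a polynomial in $z$ and a function $a(x)-\int a\dd F_0(\cdot\mid z)$ with $a$ bounded. Define
\[
\xi[g]=\frac{(R-\pi_0)g}{\pi_0(1-\pi_0)},\qquad\xi'[g']=\E(g'\mid O).
\]
Changing $(\pi_0,\mathrm{d}F_0)$ to $\{\pi_0+g,(1+g')\mathrm{d}F_0\}$ multiplies the density of $O$ by $(1+\xi[g])(1+\xi'[g'])$. Let $\mathcal S$ be the linear space of all finite sums
\begin{equation}
\chi=\xi[g_0]+\xi'[g_0']+\sum_{j=1}^r\xi[g_j]\xi'[g_j'],\qquad g_j\in\mathcal G,\ g_j'\in\mathcal G'.\label{chi}
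\end{equation}
These functions are bounded and have mean zero given $Z$. We claim that
\begin{equation}
\inf_{\chi\in\mathcal S}\Vert S_v-\chi\Vert^2\le v^\T\I_1v.\label{dist}
\end{equation}
Write the residual of $S_v$ after projection onto the closure of $\mathcal S$ as $\varphi=Ru(Y,W)+b(Y,Z)$, with $u,b\in L_2$. Since $0=\E(\varphi\xi[g])=\E(gu)$ for all $g\in\mathcal G$, we have $\E(u\mid Y,Z)=0$. Next, $0=\E(\varphi\xi[g]\xi'[g'])=\E(gg'u)$. Together these give $\E\{g\,a(X)u\}=0$ for all $g\in\mathcal G$ and bounded $a$, so $u=0$. Thus $\varphi$ is a function of $(Y,Z)$. Orthogonality to all $\xi'[g']$ gives $\E(\varphi\mid W)=\E(\varphi\mid Z)=0$. Consequently, for every $a\in L_2(W)$,
\[
\Vert\varphi\Vert^2=\E(\varphi\,v^\T S)=\E\{\varphi\,\E(v^\T S-a\mid Y,Z)\}.
\]
The Cauchy--Schwarz inequality proves \eqref{dist}.

\emph{Three families of laws.} Fix $\chi$ as in \eqref{chi} and a small $\epsilon>0$. Constants may now depend on $\chi$ and $v$, but not on $\epsilon$ or $n$. Choose $s'\ge s$ and $t'\ge t$ with $s'+t'=p/2$. In this proof, let
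\[
h=(\epsilon/n)^{1/p},\quad\alpha_1=\epsilon^{1/4}h^{t'},\quad\alpha_2=\epsilon^{1/4}h^{s'},\quad\tau=\alpha_1\alpha_2=\epsilon n^{-1/2}.
\]
Take a smooth function $\omega$ supported in $[-1,1]^p$ with $\sum_{i\in\mathbb Z^p}\omega(z-i)^2=1$. For independent uniform signs $\lambda=(\lambda_{ij})$, put $\Lambda_j(z)=\sum_i\lambda_{ij}\omega(z/h-i)$, $j=1,\ldots,r$. At each $z$, these variables are uncorrelated, with mean zero and variance one. They are bounded by $C$, and their H\"older norms of any fixed order $\sigma$ are $O(h^{-\sigma})$.

The first family has parameter $\theta_0$ and
\[
\pi=\pi_0+\alpha_1\sum_j\Lambda_jg_j+\tau g_0,\qquad \mathrm{d}F=\Big(1+\alpha_2\sum_j\Lambda_jg_j'+\tau g_0'\Big)\mathrm{d}F_0.
\]
The second has parameter $\theta_0+\tau v$. It retains only the perturbation $\alpha_1\sum_j\Lambda_jg_j$ if $\alpha_1\ge\alpha_2$, and only $\alpha_2\sum_j\Lambda_jg_j'$ otherwise. The H\"older norms in Condition 2 change by $O(\epsilon^{1/4})+o(1)$. So, by Lemma 1, both families lie in $\mathcal P(s,t)$ for small $\epsilon$ and large $n$. Every sequence drawn from them approaches $P_0$.

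Let $p_{1\lambda}$ and $p_{2\lambda}$ be their densities relative to $P_0$. Let $1+\zeta_\lambda$ be the density obtained from the second family by resetting its parameter to $\theta_0$, and note that $\zeta_\lambda$ is linear in the signs. The third family, which need not belong to the model, is
\[
p_{3\lambda}=\E_\lambda p_{1\lambda}+\zeta_\lambda=1+\zeta_\lambda+\tau\chi+\tau^2\xi[g_0]\xi'[g_0'].
\]
All three have the same law of $Z$. By construction,
\begin{equation}
\E_\lambda(p_{1\lambda}-p_{3\lambda})=0,\quad|p_{1\lambda}-p_{3\lambda}|\le C\min(\alpha_1,\alpha_2),\quad|p_{1\lambda}-1|+|p_{3\lambda}-1|\le C\max(\alpha_1,\alpha_2).\label{match}
\end{equation}
Let $\mathbb Q_j$ be the mixture over $\lambda$ of the $n$-fold product laws of family $j$. Let $d_H^2(P,P')=\int(\sqrt{\mathrm{d}P}-\sqrt{\mathrm{d}P'})^2$. This quantity is jointly convex and is subadditive over products.

\emph{Distance from $\mathbb Q_1$ to $\mathbb Q_3$.} Condition on $Z_1,\ldots,Z_n$, and join two subjects if their $Z$ values are within $2h$ in the maximum norm. Different connected components involve disjoint sets of signs, so both mixtures factor over the components.

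On a component of size $\nu$, telescope the difference between the two product densities. By the first relation in \eqref{match}, we may subtract 1 from the product that multiplies each $p_{1\lambda}-p_{3\lambda}$ before averaging over $\lambda$. The other two relations then bound the difference between the mixture densities by $C\nu(\nu-1)2^\nu\tau$. Both densities are at least $2^{-\nu}$. The squared Hellinger distance on the component is therefore zero if $\nu=1$, and at most $C^\nu\tau^2$ otherwise.

By counting spanning trees, the expected number of components of size $\nu\ge2$ is at most $\binom n\nu\nu^{\nu-2}(Ch^p)^{\nu-1}\le nC^\nu\epsilon^{\nu-1}$. For small $\epsilon$, we obtain
\begin{equation}
d_H^2(\mathbb Q_1,\mathbb Q_3)\le n\tau^2\sum_{\nu\ge2}C^\nu\epsilon^{\nu-1}\le C\epsilon^3.\label{h13}
\end{equation}

\emph{Distance from $\mathbb Q_2$ to $\mathbb Q_3$.} The ratio $p_{2\lambda}/(1+\zeta_\lambda)$ is the conditional mean of $f(Y\mid W;\theta_0+\tau v)/f(Y\mid W)$ given $O$, under the law with density $1+\zeta_\lambda$. Fix $L_0$. On $\{L(Y)\le L_0\}$, this ratio is $1+\tau S_v+o(\tau)$, uniformly in $O$ and $\lambda$. On that set, therefore,
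\[
\sqrt{p_{2\lambda}}-\sqrt{p_{3\lambda}}=\tau(S_v-\chi)/2+o(\tau).
\]
The logarithm of the ratio is everywhere bounded in absolute value by $C\tau L$. Hence $(\sqrt{p_{2\lambda}}-\sqrt{p_{3\lambda}})^2\le C\tau^2L^2(1+p_{2\lambda})$, and the integral over $\{L>L_0\}$ is at most $C\tau^2/L_0$. Convexity and subadditivity, followed by $L_0\to\infty$, give
\begin{equation}
\limsup_nd_H^2(\mathbb Q_2,\mathbb Q_3)\le\epsilon^2\Vert S_v-\chi\Vert^2/4.\label{h23}
\end{equation}

\emph{Conclusion.} Suppose that $\widehat\theta$ attains $V$. The defining convergence holds for every sequence of sign arrays. So $n^{1/2}(\widehat\theta-\theta_0)$ tends to $\mathrm N(0,V)$ under $\mathbb Q_1$ and to $\mathrm N(\epsilon v,V)$ under $\mathbb Q_2$. Hellinger distance does not increase under measurable maps and is lower semicontinuous under weak convergence. By \eqref{h13} and \eqref{h23},
\[
d_H\{\mathrm N(0,V),\mathrm N(\epsilon v,V)\}\le C\epsilon^{3/2}+\epsilon\Vert S_v-\chi\Vert/2.
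\]
If $V$ were singular, a vector $v$ outside its range would make the left-hand side $\sqrt2$, which is impossible for small $\epsilon$. So $V$ is invertible, and the square of the left-hand side is $2\{1-\exp(-\epsilon^2v^\T V^{-1}v/8)\}$. Dividing the inequality by $\epsilon$ and letting $\epsilon\to0$ gives $v^\T V^{-1}v\le\Vert S_v-\chi\Vert^2$. By \eqref{dist}, $V^{-1}\preceq\I_1$.
\end{proof}

\begin{proof}[Proof of Proposition 1]
Condition 1 holds with $L(y)=C\exp(C|y|)$. In both models, $f$ is proportional in $y$ to $\exp(\theta^\T T)$, where $T=(y\widetilde W^\T,-y^2/2)^\T$ or $T=y\widetilde W$.

\emph{Information.} The expected conditional log-likelihood
\[
\mathcal L(\theta)=\E[R\{\log f(Y\mid W;\theta)-\log q(W;\theta)\}]
\]
has gradient zero at $\theta_0$ and Hessian $-\E\{q(W)\mathrm{Cov}_\theta(T\mid W,R=1)\}$. Under any $\theta$, the density of $Y$ given $W$ and $R=1$ is at least $\pi c/C_0$, and $\int\pi c\dd\mu\ge\delta$. Consider a quadratic whose two nonconstant coefficients form a unit vector. On a fixed bounded interval, it is smaller than $\epsilon$ in absolute value only on a set of length $O(\epsilon^{1/2})$. In the linear model, it follows that
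\[
\mathrm{Var}_\theta(v^\T T\mid W,R=1)\ge\{(v_1^\T\widetilde W)^2+v_2^2\}/C.
\]
In the logistic model, $\pi\ge\delta$ gives the lower bound $(v^\T\widetilde W)^2/C$. Thus $\mathcal L$ is strongly concave, uniformly over $\mathcal P$. The conditional score $S_c=R\{S-\E(S\mid W,R=1)\}$ has mean zero given $W$. Therefore $\E(S_c\ell^{*\T})=\E(S_cS^\T)=\E(S_cS_c^\T)$, and $\I\succeq\E(S_cS_c^\T)\succeq\Id/C$.

\emph{Initial estimator.} Let $\eta^{-1}=\lceil n^{1/(2p+4)}\rceil$. Partition the range of $Z$ into cubes of side $\eta$. Partition the range of $Y$ into its two points, or cover $[-\log n,\log n]$ by consecutive intervals of length $\eta$. From half the sample, let $\widehat\pi$ be the selected fraction in each product cell. Let $\overline\pi$ be the $\mu$-average of $\pi$ over the $y$-cell, with $z$ at the center of its cube. Both functions are set to zero outside the cells.

In the linear model, the densities $f(\cdot\mid w;\theta)$ have uniformly bounded variation and Gaussian tails. In both models, therefore, uniformly in $w$ and $\theta$,
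\[
\sum_{y\text{-cells}}\Big|\int_{\text{cell}}(\pi-\overline\pi)f(y\mid w;\theta)\dd\mu\Big|\le C\eta^{\min(t,1)},
\]
and the mass outside the cells is of smaller order. This bounds $|q-\int\overline\pi f\dd\mu|$. Averaged over $W$ at $\theta_0$, it also bounds the $L_1(P)$ distance from $\overline\pi$ to the population cell fractions. There are $O(\eta^{-p-1}\log n)$ cells, so the binomial variance bound yields
\[
\E\,P|\widehat\pi-\overline\pi|\le C\eta^{\min(t,1)}+C(\eta^{-p-1}\log n/n)^{1/2}.
\]
Let $f_+(y)$ and $f_-(y)$ be the supremum and infimum of $f$ over $(w,\theta)$. For small $\iota>0$, $\int f_+^{1+\iota}f_-^{-\iota}\dd\mu<\infty$. H\"older's inequality gives
\[
\int|\widehat\pi-\overline\pi|f_+\dd\mu\le C\Big(\int|\widehat\pi-\overline\pi|f_-\dd\mu\Big)^{\iota/(1+\iota)}.
\]
Hence $\widehat q=\int\widehat\pi f\dd\mu$ satisfies $\E\sup_{x,\theta}|\widehat q(x,Z;\theta)-q(x,Z;\theta)|=O(n^{-\gamma_1})$ for some $\gamma_1\in(0,1/2)$.

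Let $\widetilde\theta$ maximize the empirical version of $\mathcal L$ on the other half of the sample, with $q$ replaced by $\max(\widehat q,1/\log n)$. Since $q\ge\delta_1$, this replacement changes the criterion by $O_p(n^{-\gamma_1}\log n)$ uniformly in $\theta$. With the true $q$, the summands are Lipschitz in $\theta$, and they and their Lipschitz constants have uniformly bounded second moments. A finite grid and Chebyshev's inequality then bound the uniform deviation from $\mathcal L$ by a negative power of $n$. All these bounds are uniform over $\mathcal P$, so strong concavity gives Condition 3.

\emph{Phase I information.} Suppose that $\varphi(Y,Z)\in L_2$ and $\E(\varphi\mid W)=0$. If the linear predictor is atomless given $Z$, then for almost every $z$ the mean of $\varphi(Y,z)$ vanishes at uncountably many values of the natural parameter of a one-parameter exponential family. Analyticity and uniqueness of Laplace transforms imply that $\varphi=0$. The functions $\E\{a(W)\mid Y,Z\}$ are thus dense in $L_2(Y,Z)$, and $\I_1=0$.
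\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Breslow, N., McNeney, B., and Wellner, J. A. (2003). Large sample theory for semiparametric regression models with two-phase, outcome dependent sampling. \emph{Ann. Statist.}, 31, 1110--1139.
\item Chatterjee, N., Chen, Y.-H., and Breslow, N. E. (2003). A pseudoscore estimator for regression problems with two-phase sampling. \emph{J. Amer. Statist. Assoc.}, 98, 158--168.
\item Che, M., Han, P., and Lawless, J. F. (2022). Improving estimation efficiency for two-phase, outcome-dependent sampling studies. arXiv:2212.09817.
\item Chen, H. Y. (2004). Nonparametric and semiparametric models for missing covariates in parametric regression. \emph{J. Amer. Statist. Assoc.}, 99, 1176--1189.
\item Chen, H. Y. (2009). Estimation and inference based on Neumann series approximation to locally efficient score in missing data problems. \emph{Scand. J. Statist.}, 36, 713--734.
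\item Chen, Y.-H. and Chen, H. (2000). A unified approach to regression analysis under double-sampling designs. \emph{J. R. Statist. Soc. B}, 62, 449--460.
\item Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. \emph{J. R. Statist. Soc. B}, 62, 773--786.
\item Liu, L., Mukherjee, R., Newey, W. K., and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
\item Liu, N., Li, C., Gu, Y., and Liu, L. (2026). Stabilized higher-order influence functions: statistical theory of a class of bilinear forms. arXiv:2607.04743.
\item Qiu, S., Gruber, S., Shaw, P. A., Williamson, B. D., and van der Laan, M. J. (2026). Efficient targeted maximum likelihood estimators for two-phase design problems. arXiv:2602.24131.
\item Robins, J. M., Hsieh, F., and Newey, W. (1995). Semiparametric efficient estimation of a conditional density with missing or mismeasured covariates. \emph{J. R. Statist. Soc. B}, 57, 409--424.
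\item Robins, J. M., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421. IMS.
\item Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.}, 89, 846--866.
\item Robins, J. M., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Statist.}, 3, 1305--1321.
\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.}, 14, 1139--1151.
\item Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.}, 48, 3589--3618.
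\item Tao, R., Zeng, D., and Lin, D. Y. (2017). Efficient semiparametric inference under two-phase sampling, with applications to genetic association studies. \emph{J. Amer. Statist. Assoc.}, 112, 1468--1476.
\item Zeng, D. and Lin, D. Y. (2014). Efficient estimation of semiparametric transformation models for two-phase cohort studies. \emph{J. Amer. Statist. Assoc.}, 109, 371--383.
\item Zhou, Q. and Wong, K. Y. (2025). An optimal two-step estimation approach for two-phase studies. arXiv:2510.11587.
\end{list}

\end{document}
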